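\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,url,amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lmax}{\overline{\lambda}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{Semi-Definite Performance Bounds for Randomly Selected Non-Gaussian Sensors under Arbitrary Open-Loop Dynamics}
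\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a random selection of sensors can track a state whose dynamics may be nonlinear, non-Gaussian and non-Markov. The sensors are linear. Their noises are independent of each other and of the state, and have finite variance and finite Fisher information. We compare the selection with a single Gaussian sensor that carries the expected Fisher information. With high probability, and for all state processes at once, the error covariance of the optimal nonlinear filter is at most that of the Gaussian sensor with its information scaled by $1-\epsilon$, up to a small additive term. For a class of analytic noise densities, the matching lower bound holds with $1+\epsilon$. For fixed $\epsilon$ and noise shapes, it suffices to draw $\rho\log(\rho T)$ sensors, times a power of $\log\log(\rho T)$. Here $T$ is the horizon and $\rho$ is the coherence of the sampling distribution, which can be as small as the state dimension. Examples show that the factor $\log T$ is necessary, and that finite Fisher information alone does not give the lower bound.
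\end{abstract}

\begin{keywords}
Sensor selection, Nonlinear filtering, Fisher information, Random matrix theory
\end{keywords}

\section{Introduction}
Large networks of inexpensive sensors are used to follow floods, power grids and maneuvering targets. These systems switch between modes, saturate, and may be chaotic, and the sensor readings contain outliers. The guarantees available for choosing sensors, in contrast, mostly concern a linear plant in Gaussian noise, where a Riccati equation gives the value of a selection. Outside that model, the value of a selection is the error of an optimal nonlinear filter. It depends on the whole law of the state and on the whole noise density of every sensor. This leads to the following question: \emph{Does one matrix still determine what a large random selection of sensors is worth, whatever process the sensors observe?} We show that it does, for linear sensors with independent analytic noise of finite variance and a state that is independent of that noise. The matrix is the expected Fisher information. The number of sensors required is nearly the same as in the Gaussian theory, apart from a logarithm of the horizon that cannot be avoided.

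\subsection{Literature Review}
Optimal sensor selection for the Kalman filter is hard to approximate \cite{ye}, and randomized schemes are a tractable alternative \cite{gupta,hashemi}. Our starting point is the work of Calle and Bopardikar \cite{cb21}. They sample $n_s$ sensors with replacement for a linear Gaussian plant of order $m$. With probability $1-\delta$, the steady-state covariance lies between two deterministic Riccati solutions, provided that $n_s\geq4\rho\epsilon^{-2}\log(2m/\delta)$. Other sampling policies and sharper inequalities for that model appear in \cite{cb23,cb24}. For Gaussian sensors, the semi-definite order of information matrices orders the risks of all estimation problems \cite{hansen}. Such bounds therefore extend at once to other state processes. This argument rests on sufficiency and is lost when the sensor noise is not Gaussian.

For non-Gaussian models, sensors are commonly ranked by a Cram\'er--Rao bound \cite{tichavsky,chepuri}. That bound is one-sided, and its Bayesian form does not apply to discrete states. Goggin \cite{goggin} showed that Fisher information replaces inverse variance in a scaling limit of a scalar linear plant. Banerjee and Gurvich \cite{banerjee} give convergence rates for that plant.

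Three lines of work treat more general signals. Asymptotic equivalence of experiments \cite{lecam,grama} covers all priors and bounded losses. Its smoothness conditions correspond roughly to a number of unknowns below the square root of the number of measurements. Channel universality \cite{lesieur,krzakala} concerns normalized mutual information and error in low-rank models, where the signal seen by each measurement is weak a priori. The reductions of \cite{lou} turn a single sample of certain location families into a nearly Gaussian sample, at the price of a larger variance. We know of no earlier comparison that holds for every prior, keeps the Fisher constant, and needs a nearly linear number of sensors.

Our proofs borrow several ideas. Comparing mean squared errors for all priors is a form of the ``less noisy'' order of channels \cite{makur}, in which channels can be exchanged one at a time \cite{polyanskiy}. Auxiliary experiments that enable a comparison are known as catalysts; see \cite{mu}. Differentiating an error with respect to the fraction of revealed data is used in \cite{montanari}.

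\subsection{Contributions}
First, we prove a deterministic comparison, Theorem~\ref{thm:det}. If no sensor carries more than roughly a $1/\log(n_sT)$ share of the information in any direction, then the selection performs at least as well as a Gaussian sensor with slightly less Fisher information. For analytic noise, it performs no better than a Gaussian sensor with slightly more. Both statements hold for every state process that is independent of the sensor noise, up to a polynomially small additive term. Theorem~\ref{thm:rand} gives the resulting bounds for random selection.

Second, for analytic noise and budgets slightly above $m\log(mT)$, we find a sampling distribution that competes with the best deterministic selection, using a factor $1+O(\epsilon)$ more sensors (Theorem~\ref{thm:opt}). It solves a design problem in which all sensors are Gaussian.

Third, Theorem~\ref{thm:sharp} shows that the sample size of our upper bound is optimal up to the iterated logarithm, and that the lower bound needs a smoothness condition.

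\subsection{Outline of the paper}
Section~\ref{sec:form} describes the model and poses two problems, which Section~\ref{sec:main} solves. Section~\ref{sec:limits} examines the hypotheses, and Section~\ref{sec:conc} lists open questions. All proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{Notation}
We write $\lmax(\cdot)$ for the largest eigenvalue, $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\Delta^n$ for the probability simplex. For a scalar $F$ and data $U$, let $\mmse(F\mid U)=\E\Var(F\mid U)$. For $x\geq1$, put
\begin{align*}
\ell(x)=\log(20x)\,\big(\log\log(20x)\big)^6 .
\end{align*}

\subsection{Sampling Scheme}
The pool holds $n_c$ candidates. Candidate $j$ is a triple $(c_j,\sigma_j,f_j)$, with $c_j\in\R^m$, $\sigma_j>0$ and $f_j$ a probability density. It reports
\begin{align}\label{eq:sensor}
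y_{j,t}=c_j^Tx_t+\sigma_jv_{j,t},\qquad v_{j,t}\sim f_j .
\end{align}
A selection $\cS$ is a list of $n_s$ candidates, with repetitions allowed. A random selection draws its entries independently from $p\in\Delta^{n_c}$. As in \cite{cb21}, each copy of a repeated candidate has its own noise.

\subsection{Model}
A \emph{state process} is any sequence of square-integrable random vectors $x_1,\dots,x_T$ in $\R^m$. No evolution equation is imposed.

\begin{assumption}\label{as:noise}
The noises $v_{j,t}$ are mutually independent and independent of the state process. Their densities belong to a finite set $\cF$. Each $f\in\cF$ is absolutely continuous, has mean zero and finite variance, and satisfies $J(f):=\int f'^2/f=1$.
\end{assumption}

Assumption~\ref{as:noise} is in force throughout. It excludes feedback from the measurements to the state. The condition $J(f)=1$ only fixes the scale, so that $\sigma_j^{-2}$ is the Fisher information of sensor $j$. The noise variance is at least $\sigma_j^2$ and can be far larger. Our lower bounds need one more condition.

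\begin{assumption}\label{as:smooth}
Each $f\in\cF$ is \emph{analytic} in the following sense. For some $B>0$, we have $f>0$ and $(\log f)''\geq-B$ on $\R$, and $f$ extends holomorphically to the strip $|\operatorname{Im}\zeta|<1/B$, where
\begin{align}\label{eq:smooth}
\int\frac{|f(r-\zeta)|^2}{f(r)}\,dr\leq Be^{B|\zeta|^2}.
\end{align}
\end{assumption}

Any noise with an independent additive Gaussian component of variance $\varsigma^2>0$ is analytic. Indeed $(\log f)''\geq-\varsigma^{-2}$, and the Cauchy--Schwarz inequality bounds the integral in \eqref{eq:smooth} by its Gaussian value $e^{|\zeta|^2/\varsigma^2}$. This covers all finite Gaussian mixtures. The logistic and Student densities are also analytic, because $(\log f)'$ is bounded and holomorphic in a strip.

\subsection{Sensor Selection for Optimal Filtering}
The conditional mean has the smallest error covariance of all filters, namely
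\begin{align*}
P_{\cS,t}=\E\Cov(x_t\mid y_1,\dots,y_t).
\end{align*}
Here $y_t$ collects the outputs of the selection, and $\cS$ is held fixed in the expectation. Define the Fisher information matrices
\begin{align*}
\mathcal{Z}_j=\frac{c_jc_j^T}{\sigma_j^2},\quad Y_\cS=\sum_{j\in\cS}\mathcal{Z}_j,\quad Z(p)=\sum_{j=1}^{n_c}p_j\mathcal{Z}_j .
\end{align*}
The \emph{Gaussian reference sensor} with information $Y\succeq0$ reports $z_t^Y=Y^{1/2}x_t+g_t$. The $g_t$ are independent standard normal vectors, independent of everything else. Its optimal filter has covariance
\begin{align*}
\Pi_t(Y)=\E\Cov(x_t\mid z_1^Y,\dots,z_t^Y).
\end{align*}
By sufficiency, two independent reference sensors with information $Y_1$ and $Y_2$ are equivalent to one with information $Y_1+Y_2$. Hence $\Pi_t$ is non-increasing in the semi-definite order. For a linear Gaussian plant with state matrix $A$ and process noise covariance $Q\succ0$, it obeys the recursion $\Pi_t^{-1}=(A\Pi_{t-1}A^T+Q)^{-1}+Y$ used in \cite{cb21}.

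\subsection{Problem Statement}
\begin{problem}\label{pr:bounds}
For a random selection, bound $P_{\cS,t}$ from both sides by matrices that depend on the sensors only through $n_sZ(p)$. The bounds should hold for all state processes at once.
\end{problem}

\begin{problem}\label{pr:opt}
Find a sampling distribution whose random selections compete with the best deterministic selection in the metric $\lmax(P_{\cS,T})$.
\end{problem}

\section{Main Results}\label{sec:main}
We treat a fixed selection first, then a random one, and finally the choice of $p$. In each theorem, $K$ denotes a sufficiently large constant that depends only on $\cF$ and $\epsilon$.

\subsection{Error Covariance Guarantees}

\begin{theorem}\label{thm:det}
\textbf{(Deterministic Comparison)}
Let $\epsilon,\eta\in(0,1)$ and $Y\succ0$. Let $\cS$ be a selection of $n_s$ sensors such that
\begin{align}\label{eq:lev}
\max_{j\in\cS}\frac{c_j^TY^{-1}c_j}{\sigma_j^2}\leq\frac1{K\,\ell(n_sT/\eta)} .
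\end{align}
Then the following hold for every state process and every $t\leq T$.
\begin{enumerate}
\item[(a)] If $Y_\cS\succeq Y$, then
\begin{align*}
P_{\cS,t}\preceq\Pi_t\big((1-\epsilon)Y\big)+\eta Y^{-1}.
\end{align*}
\item[(b)] If $Y_\cS\preceq Y$ and Assumption~\ref{as:smooth} holds, then
\begin{align*}
P_{\cS,t}\succeq\Pi_t\big((1+\epsilon)Y\big)-\eta Y^{-1}.
\end{align*}
\end{enumerate}
More generally, let $F\in L^4$ and $U$ be such that $(F,U,x_1,\dots,x_T)$ is independent of the sensor noises. Then (a) and (b) remain true if both filters are also given $U$. Under the same respective hypotheses,
\begin{align*}
\mmse(F\mid U,y_{1:t})&\leq\mmse(F\mid U,z_{1:t}^{(1-\epsilon)Y})+\eta\|F\|_4^2,\\
\mmse(F\mid U,y_{1:t})&\geq\mmse(F\mid U,z_{1:t}^{(1+\epsilon)Y})-\eta\|F\|_4^2 .
\end{align*}
\end{theorem}

The last two inequalities cover smoothing, prediction, and the estimation of events such as a change of mode.

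The proof exchanges the measurements for Gaussian ones, one at a time. A Taylor expansion would leave an error that is a fixed power of the left side of \eqref{eq:lev}, which is too large to sum over $n_sT$ measurements. We show instead that, when some Gaussian information is already present, the nonlinear part of a measurement's contribution is small \emph{relative to its linear part}. This holds for every prior, up to an exponentially small remainder (Lemma~\ref{lem:lin}). A relative error can be paid for with $\epsilon$ more information. In part (a) no Gaussian information is present at the start, so we first obtain some from a small fraction of the sensors.

Random selections satisfy \eqref{eq:lev} under the coherence condition of \cite{cb21}. This solves Problem~\ref{pr:bounds}.

\begin{theorem}\label{thm:rand}
\textbf{(Probabilistic Bounds)}
Let $\epsilon,\eta,\delta\in(0,1)$. Suppose that $Z(p)\succ0$, that $\mathcal{Z}_j\preceq\rho Z(p)$ whenever $p_j>0$, and that
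\begin{align}\label{eq:ns}
n_s\geq K\rho\,\ell\big(n_sT/(\eta\delta)\big).
\end{align}
Put $\bar Y=n_sZ(p)$. With probability at least $1-\delta$, the random selection satisfies
\begin{align}\label{eq:up}
P_{\cS,t}\preceq\Pi_t\big((1-\epsilon)\bar Y\big)+\eta\bar Y^{-1}
\end{align}
for every state process and every $t\leq T$. Under Assumption~\ref{as:smooth}, on the same event it also satisfies
\begin{align}\label{eq:low}
P_{\cS,t}\succeq\Pi_t\big((1+\epsilon)\bar Y\big)-\eta\bar Y^{-1}.
\end{align}
\end{theorem}

\begin{remark}
After enlarging $K$, condition \eqref{eq:ns} follows from $n_s\geq K\rho\,\ell(\rho T/(\eta\delta))$. One always has $\rho\geq m$. If the vectors $c_j$ span $\R^m$, then a maximizer $p^\circ$ of $\det Z(p)$ satisfies $\mathcal{Z}_j\preceq mZ(p^\circ)$ for all $j$ \cite{kw}. In that case a number of sensors nearly linear in $m$ suffices.
\end{remark}

\begin{remark}
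For a linear Gaussian plant, $\Pi_t$ is a Riccati iterate. Then \eqref{eq:up} and \eqref{eq:low} are finite-horizon versions of the bounds of \cite{cb21}, with each inverse variance replaced by the Fisher information. They describe the optimal filter, whose error can be much smaller than that of the Kalman filter.
\end{remark}

\begin{remark}
On an infinite horizon, Theorem~\ref{thm:det} can be applied to the last $T$ instants. At every $t>T$, the upper bound then holds with a reference filter that discards older data. The lower bound holds with a reference filter that is told the older states, which play the role of $U$. For a linear Gaussian plant with $Q\succ0$, both reference covariances approach the steady-state Riccati solutions as $T$ grows.
\end{remark}

\subsection{Optimal Sampling Scheme}
Suppose that the vectors $c_j$ span $\R^m$, and fix a budget $n$ and $\epsilon\in(0,1)$. Put $\beta=(1+\epsilon)/(1-\epsilon)$, and let $p^*$ solve
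\begin{align}\label{eq:design}
\min_{p\in\Delta^{n_c},\ p\geq\epsilon p^\circ}\ \lmax\Big(\Pi_T\big(\beta nZ(p)\big)\Big).
\end{align}
The noise shapes do not appear in \eqref{eq:design}. The next theorem solves Problem~\ref{pr:opt}.

\begin{theorem}\label{thm:opt}
\textbf{(Near-Optimal Sampling Distribution)}
Let Assumption~\ref{as:smooth} hold, let $\eta,\delta\in(0,1)$, and let $n\geq Km\,\ell(nT/(\eta\delta))$. Draw $n_s=\lceil\beta n/(1-\epsilon)\rceil$ sensors from $p^*$. With probability at least $1-\delta$,
\begin{align*}
\lmax(P_{\cS,T})\leq\min_{|\cS'|=n}\lmax(P_{\cS',T})+\frac\eta n\,\lmax\big(Z(p^\circ)^{-1}\big).
\end{align*}
\end{theorem}

\begin{remark}
The competing selection $\cS'$ need not satisfy any incoherence condition. For a linear Gaussian plant, \eqref{eq:design} is a convex program. For a general state process we make no claim about the cost of solving \eqref{eq:design} or of running the optimal filter.
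\end{remark}

\section{Limits of the Guarantees}\label{sec:limits}
Two features of Theorem~\ref{thm:rand} have no counterpart for Gaussian sensors: the horizon enters the sample size, and the lower bound requires smoothness. We now show that neither can be removed. In both examples $\sigma_j=1$.

\begin{theorem}\label{thm:sharp}
\textbf{(Necessity)}
\begin{enumerate}
\item[(a)] Let $p$ be uniform on the $m$ coordinate sensors, so that $\rho=m$, and let the noise be logistic. If $\rho\leq n_s\leq\rho\log(T)/512$, then there is a state process for which every selection satisfies
\begin{align*}
P_{\cS,T}\not\preceq\Pi_T(\bar Y/2)+\tfrac18\bar Y^{-1}.
\end{align*}
\item[(b)] Let $m=n_c=c_1=1$, let $f(v)=\pi^{-1}\cos^2(v/2)$ on $[-\pi,\pi]$, and let $T=n_s^7$. For all large $n_s$ there is a state process with
\begin{align*}
P_{\cS,T}<\Pi_T(2\bar Y)-\tfrac18\bar Y^{-1}.
\end{align*}
\end{enumerate}
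\end{theorem}

The pool in (a) also needs order $m\log m$ draws merely to observe every coordinate. Hence the order $\rho\log(\rho T)$ is necessary for \eqref{eq:up}. The example in (b) satisfies Assumption~\ref{as:noise} and, for large $n_s$, condition \eqref{eq:ns}. It shows that sensors with bounded noise can be worth more than their Fisher information.

\section{Conclusion}\label{sec:conc}
We compared a random selection of linear sensors, with independent non-Gaussian noise of finite variance, to one Gaussian sensor with the expected Fisher information. With a number of draws nearly linear in the coherence and logarithmic in the horizon, the selection is essentially at least as good as the Gaussian sensor for every open-loop state process. For analytic noise it is essentially no better.

Several questions remain. We do not know whether the iterated logarithm in \eqref{eq:ns} is needed, and we have not estimated $K$. Our proofs do not cover nonlinear sensors, noise of infinite variance, or feedback control.

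\appendix
We use three published results. Below, $X$ is a square-integrable random vector in $\R^d$, and $\G(Y)$ denotes the observation $Y^{1/2}X+g$ with fresh standard normal noise $g$. For vectors $b_i\in\R^d$ and an index set $\cB$, we write $Y_\cB=\sum_{i\in\cB}b_ib_i^T$.

\begin{theorem}\label{thm:chernoff}
\textbf{(Matrix Chernoff Inequality \cite{tropp})}
Let $W$ be a sum of independent $d\times d$ random matrices, each between $0$ and $\tau I$, and let $\epsilon\in(0,1)$. If $\E W\succeq\mu I$, then $W\succeq(1-\epsilon)\mu I$ except with probability $de^{-\epsilon^2\mu/(2\tau)}$. If $\E W\preceq\mu I$, then $W\preceq(1+\epsilon)\mu I$ except with probability $de^{-\epsilon^2\mu/(3\tau)}$.
\end{theorem}

\begin{theorem}\label{thm:mss}
\textbf{(Frame Splitting \cite[Cor.~1.5]{mss})}
If $\sum_ib_ib_i^T=I$ and $|b_i|^2\leq\tau$ for all $i$, then the indices can be split into two sets $\cB$, each with $Y_\cB\preceq(2^{-1/2}+\sqrt\tau)^2I$.
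\end{theorem}

\begin{theorem}\label{thm:fkk}
\textbf{(Filtering Identity \cite{fkk})}
Let $F\in L^4$, and suppose that $X-\tilde X\in L^4$ for some $U$-measurable $\tilde X$. Then $\gamma\mapsto\mmse(F\mid U,\G(\gamma I))$ is absolutely continuous on $[0,\infty)$, with derivative $-\E|\Cov(X,F\mid U,\G(\gamma I))|^2$.
\end{theorem}

Theorem~\ref{thm:fkk} is the It\^o isometry applied to the filtering equation for the constant signal $X-\tilde X$.

\subsection{The Value of One Measurement}
Throughout this subsection, $F$ and $s$ are real random variables with $\|F\|_4\leq1$ and $s\in L^2$, and $U$ is arbitrary side information. Let $\Lambda\geq6$ and $0<R\leq1$, and set
\begin{align*}
z=s+\frac{R}{2\sqrt\Lambda}\,g ,
\end{align*}
where $g\sim\mathcal{N}(0,1)$ is independent of $(F,s,U)$. Write $\av{\cdot}=\E[\,\cdot\mid U,z]$ and
\begin{align*}
\bar F=F-\av F,\qquad\bar s=s-\av s,\qquad a=\av{\bar F\bar s}.
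\end{align*}
Put $\xi=(s-z)/R$ and $\bar\xi=\xi-\av\xi=\bar s/R$. Define the event
\begin{align*}
\cE=\big\{\av{e^{\Lambda\xi^2}}\leq e^\Lambda\big\}.
\end{align*}
Since $\Lambda\xi^2=g^2/4$, Markov's inequality gives $\PP[\cE^c]\leq\sqrt2e^{-\Lambda}$. On $\cE$, Jensen's inequality gives $\av{\xi^2}\leq1$, and therefore $|\av\xi|\leq1$ and $\av{\bar s^2}\leq R^2$.

\begin{lemma}\label{lem:lin}
\textbf{(Linearization)}
Let $H$ be a function on $\R\cup\{|\zeta|<1/B\}$ with values in a complex Hilbert space. Suppose that $H$ is holomorphic on the disc with $\|H(\zeta)\|\leq B|\zeta|^2$, and continuous on $\R$ with $\|H(x)\|\leq Be^{Bx^2}$. There are $c,C>0$, depending only on $B$, such that $R\log^3\Lambda\leq c$ implies
\begin{align*}
\big\|1_\cE\av{\bar FH(\bar s)}\big\|_2\leq CR\log^3\!\Lambda\;\|a\|_2+Ce^{-\Lambda}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: real exponentials.} We claim that, for real $\theta$ with $|\theta|\leq\Lambda$,
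\begin{align}\label{eq:tilt}
\big\|1_\cE\av{\bar Fe^{\theta\bar\xi}}\big\|_2\leq e^{3|\theta|}\|a\|_2/R .
\end{align}
Bayes' formula defines the posterior, and hence $a=a(U,z)$, for every real $z$. Let $z_\theta=z+R\theta/(4\Lambda)$. Moving $z$ to $z_\theta$ multiplies the likelihood $e^{-2\Lambda\xi^2}$ by $e^{\theta\xi-\theta^2/(8\Lambda)}$. This has two consequences.

First, $\phi(\theta)=\av{Fe^{\theta\bar\xi}}/\av{e^{\theta\bar\xi}}$ is the posterior mean of $F$ at $z_\theta$, and $\phi'(\theta)=a(U,z_\theta)/R$. Second, the density $\varrho$ of $z$ given $U$ satisfies, on $\cE$,
\begin{align*}
\varrho(z_\theta)/\varrho(z)=\av{e^{\theta\xi}}e^{-\theta^2/(8\Lambda)}\geq e^{-2|\theta|},
\end{align*}
by Jensen's inequality. The change of variables $z\mapsto z_\theta$ then gives $\|1_\cE\phi'(\theta)\|_2\leq e^{|\theta|}\|a\|_2/R$. Integrating in $\theta$, the same bound holds for $\|1_\cE(\phi(\theta)-\phi(0))\|_2$.

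On $\cE$ we have $|\bar\xi|\leq1+(1+\xi^2)/2$, so $\av{e^{\theta\bar\xi}}\leq e^{2|\theta|}$ by Jensen's inequality. Since $\av{\bar Fe^{\theta\bar\xi}}=\av{e^{\theta\bar\xi}}(\phi(\theta)-\phi(0))$, we obtain \eqref{eq:tilt}.

\emph{Step 2: writing $H$ with real exponentials.} On the strip $|\operatorname{Re}\zeta|\leq8$ define
\begin{align*}
w(\zeta)=\zeta\Big(1-\exp\big(-\Lambda/\cos(\zeta/8)\big)\Big).
\end{align*}
With $\omega=\operatorname{Im}\zeta$, we have $\operatorname{Re}\cos(\zeta/8)\geq\frac14e^{|\omega|/8}$ on this strip. Since $|1-e^{-u}|\leq\min(2,|u|)$ for $\operatorname{Re}u\geq0$,
\begin{align*}
|w(\zeta)|\leq(8+|\omega|)\min\big(2,\,4\Lambda e^{-|\omega|/8}\big).
\end{align*}
Thus $|w|\leq C\log\Lambda$, and $\int|w|^2d\omega\leq C\log^3\Lambda$ along every vertical line of the strip. For real $|x|\leq8$ we also have $|w(x)-x|\leq8e^{-\Lambda}$.

If $c$ is small, then $R|w|\leq1/(2B)$ and $8R\leq1/(2B)$. So $H(Rw(\zeta))$ is holomorphic on the strip, with norm at most $BR^2|w(\zeta)|^2$. By Cauchy's theorem,
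\begin{align*}
\mu(\theta)=\frac1{2\pi}\int H\big(Rw(x+i\omega)\big)e^{-\theta(x+i\omega)}d\omega
\end{align*}
does not depend on $x\in[-8,8]$. Taking $x=\pm8$ gives
\begin{align}\label{eq:mu}
\|\mu(\theta)\|\leq CR^2\log^3\!\Lambda\;e^{-8|\theta|}\leq Ce^{-8|\theta|}.
\end{align}
Fourier inversion gives $H(Rw(x))=\int e^{\theta x}\mu(\theta)d\theta$ for real $|x|<8$. Define, for all real $x$,
\begin{align*}
H_0(x)=\int_{-\Lambda}^\Lambda e^{\theta x}\mu(\theta)\,d\theta .
\end{align*}
By \eqref{eq:tilt}, \eqref{eq:mu} and Minkowski's inequality,
\begin{align}\label{eq:H0}
\big\|1_\cE\av{\bar FH_0(\bar\xi)}\big\|_2\leq CR\log^3\!\Lambda\;\|a\|_2 .
\end{align}

\emph{Step 3: the remainder.} We work on $\cE$. The function $H$ is $C$-Lipschitz on $|\zeta|\leq1/(2B)$. If $|\bar\xi|\leq6$, then the bound on $w(x)-x$ and the tail of \eqref{eq:mu} give $\|H(\bar s)-H_0(\bar\xi)\|\leq Ce^{-\Lambda}$.

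If $|\bar\xi|>6$, then $|\xi|>5$ and $|\bar\xi|\leq|\xi|+1$. Taking $c$ so small that $BR^2\leq1$, we get
\begin{align*}
\|H(\bar s)\|^2+\|H_0(\bar\xi)\|^2\leq Ce^{2\bar\xi^2}+Ce^{2\Lambda|\bar\xi|}\leq Ce^{\Lambda\xi^2/2}.
\end{align*}
Moreover $\av{e^{\Lambda\xi^2/2}1_{|\xi|>5}}\leq e^{-25\Lambda/2}e^\Lambda$. Combining the two cases,
\begin{align*}
\av{\|H(\bar s)-H_0(\bar\xi)\|^2}\leq Ce^{-2\Lambda}\quad\text{on }\cE.
\end{align*}
The Cauchy--Schwarz inequality, $\|\bar F\|_2\leq1$ and \eqref{eq:H0} finish the proof.
\end{proof}

\begin{lemma}\label{lem:gain}
\textbf{(Gain of One Measurement)}
Let $y=s+v$, where $v$ is independent of $(F,s,U,g)$ and has an absolutely continuous density $f$ with $J=J(f)<\infty$. Let
\begin{align*}
\Gamma=\mmse(F\mid U,z)-\mmse(F\mid U,z,y).
\end{align*}
For $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $f$ and $\epsilon$, such that $R\log^3\Lambda\leq c$ implies
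\begin{align}\label{eq:gainlow}
\Gamma\geq(1-\epsilon)J\|a\|_2^2-Ce^{-\Lambda/4}
\end{align}
and, if $f$ is analytic,
\begin{align}\label{eq:gainup}
\Gamma\leq(1+\epsilon)J\|a\|_2^2+Ce^{-\Lambda/4}.
\end{align}
\end{lemma}

\begin{proof}
Let $D=\E[F\mid U,z,y]-\av F$, so that $\Gamma=\E D^2$.

\emph{Lower bound.} Real trigonometric polynomials with arbitrary frequencies are dense in $L^2(f)$, by uniqueness of the Fourier transform. For such a polynomial $\chi$, integration by parts gives $\E\chi'(v)=\E[\chi(v)\psi(v)]$, where $\psi=-f'/f$. Approximating $\psi/J$ and rescaling, we can fix $\chi$ with
\begin{align*}
\E\chi'(v)=1,\qquad\E\chi(v)^2\leq(1+\epsilon/4)/J .
\end{align*}
The function $H(\zeta)=\E\chi(v+\zeta)-\E\chi(v)-\zeta$ satisfies the hypotheses of Lemma~\ref{lem:lin} for some $B$.

The statistic $W=\chi(y-\av s)=\chi(v+\bar s)$ is a function of $(U,z,y)$. Hence
\begin{align*}
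\av{DW}=\av{\bar FW}=a+\av{\bar FH(\bar s)}.
\end{align*}
Since $\chi^2$ is Lipschitz, on $\cE$ we have $\av{W^2}\leq\E\chi(v)^2+CR\leq(1+\epsilon/2)/J$. Also $a^2\leq\av{F^2}\av{(s-z)^2}$, so H\"older's inequality gives
\begin{align*}
\|1_{\cE^c}a\|_2^2\leq\PP[\cE^c]^{1/4}\|F\|_4^2\|s-z\|_8^2\leq Ce^{-\Lambda/4}.
\end{align*}
Now use $\av{DW}^2\leq\av{D^2}\av{W^2}$ on $\cE$, together with Lemma~\ref{lem:lin}:
\begin{align*}
\sqrt{(1+\epsilon/2)\Gamma/J}\geq(1-CR\log^3\Lambda)\|a\|_2-Ce^{-\Lambda/8}.
\end{align*}
For small $c$, Young's inequality turns this into \eqref{eq:gainlow}.

\emph{Upper bound.} Given $(U,z)$, the residual $y-\av s$ has density $r\mapsto\av{f(r-\bar s)}$. Bayes' formula gives
\begin{align*}
\av{D^2}=\int\frac{\av{\bar Ff(r-\bar s)}^2}{\av{f(r-\bar s)}}\,dr .
\end{align*}
Because $(\log f)''\geq-B$ and $\av{\bar s}=0$, Jensen's inequality shows that the denominator is at least $e^{-BR^2/2}f(r)$ on $\cE$.

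Let $\mathcal{H}=L^2(dr/f)$, so that $\|f'\|_{\mathcal H}^2=J$. The map $\zeta\mapsto f(\cdot-\zeta)\in\mathcal{H}$ is pointwise holomorphic, and it is locally bounded by \eqref{eq:smooth}. It is therefore holomorphic. Thus $H(\zeta)=f(\cdot-\zeta)-f+\zeta f'$ satisfies the hypotheses of Lemma~\ref{lem:lin} with a larger constant. Since $\av{\bar F}=0$, on $\cE$ we get
\begin{align*}
\av{D^2}^{1/2}\leq e^{BR^2/4}\Big(\sqrt J\,|a|+\big\|\av{\bar FH(\bar s)}\big\|_{\mathcal H}\Big).
\end{align*}
Finally, $\E[1_{\cE^c}D^2]\leq\E[1_{\cE^c}F^2]\leq Ce^{-\Lambda/2}$. Lemma~\ref{lem:lin} and Young's inequality now give \eqref{eq:gainup}.
\end{proof}

\subsection{Exchanging and Splitting the Measurements}
From now on $c$ and $C$ depend only on $\cF$ and $\epsilon$. We abbreviate $\cM(\cdots)=\mmse(F\mid U,\cdots)$.

\begin{lemma}\label{lem:swap}
\textbf{(Exchange)}
Let $y_i=b_i^TX+v_i$ for $i\in\cB$, where $|\cB|\leq N$ and $|b_i|^2\leq\tau$. Suppose that the $v_i$ have densities in $\cF$ and are independent of each other and of $(F,X,U)$. If $\Lambda\geq6$, $\gamma>0$ and $\tau\Lambda\log^6\Lambda\leq c\gamma$, then
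\begin{align*}
\cM\big(\G(\gamma I),y_\cB\big)\leq{}&\cM\big(\G(\gamma I+(1-\epsilon)Y_\cB)\big)\\
&+CNe^{-\Lambda/4}\|F\|_4^2 .
\end{align*}
Under Assumption~\ref{as:smooth}, also
\begin{align*}
\cM\big(\G(\gamma I),y_\cB\big)\geq{}&\cM\big(\G(\gamma I+(1+\epsilon)Y_\cB)\big)\\
&-CNe^{-\Lambda/4}\|F\|_4^2 .
\end{align*}
\end{lemma}

\begin{proof}
Scale so that $\|F\|_4=1$, and discard the indices with $b_i=0$. For the first inequality, replace the $y_i$ one at a time by measurements of $b_i^TX$ in Gaussian noise of variance $1/(1-\epsilon)$.

Consider step $i$. The data before and after the step consist of a common part and one measurement of $s=b_i^TX$. The common part contains $\G(\gamma I)$. Up to scale, its component along $b_i$ is $z=s+|b_i|\gamma^{-1/2}g$. The noise in its orthogonal component is independent of $g$. We regard that component, $U$ and the other measurements as side information.

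Lemma~\ref{lem:gain} then applies with $R=2|b_i|\sqrt{\Lambda/\gamma}$ and accuracy $\epsilon/3$, and the variable $a$ is the same for both measurements. Use \eqref{eq:gainlow} for $y_i$ and \eqref{eq:gainup} for its Gaussian replacement. Since $1-\epsilon/3\geq(1+\epsilon/3)(1-\epsilon)$, the step lowers $\cM$ by at most $Ce^{-\Lambda/4}$. Sum over $i$ and merge the Gaussian observations.

For the second inequality, use variance $1/(1+\epsilon)$ and exchange the roles of \eqref{eq:gainlow} and \eqref{eq:gainup}. Here $(1-\epsilon/3)(1+\epsilon)\geq1+\epsilon/3$.
\end{proof}

The next lemma is the repeated halving argument of \cite{nou}.

\begin{lemma}\label{lem:split}
\textbf{(Partition)}
Let $\sum_ib_ib_i^T=I$ and $|b_i|^2\leq\tau$. If $r=2^h$ and $r\tau\leq36^{-2}$, then the indices can be partitioned into $r$ sets $\cB$, each with $\frac1{2r}I\preceq Y_\cB\preceq\frac2rI$.
\end{lemma}

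\begin{proof}
Let $\beta_l=5\sqrt{2^l\tau}$, so that $\sum_{l=1}^h\beta_l\leq18\sqrt{r\tau}\leq\frac12$. We show by induction that, after $l$ rounds of halving, each part satisfies
\begin{align*}
2^{-l}\prod_{k\leq l}(1-\beta_k)\,I\preceq Y_\cB\preceq2^{-l}\prod_{k\leq l}(1+\beta_k)\,I .
\end{align*}
Both products lie in $[\frac12,2]$. After $l-1$ rounds, therefore, $Y_\cB\succeq2^{-l}I$, and the vectors $Y_\cB^{-1/2}b_i$ have squared norm at most $2^l\tau$. Theorem~\ref{thm:mss} splits $\cB$ into two sets whose matrices are at most $\frac12(1+\beta_l)Y_\cB$. These matrices sum to $Y_\cB$, so each is also at least $\frac12(1-\beta_l)Y_\cB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
It suffices to prove the theorem with $5\epsilon$ in place of $\epsilon$, for $\epsilon\leq1/8$. Stack $X=(Y^{1/2}x_1,\dots,Y^{1/2}x_t)\in\R^d$, and divide each measurement by its $\sigma_j$. This gives at most $N=n_sT$ measurements
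\begin{align*}
y_i=b_i^TX+v_i,\qquad|b_i|^2\leq\tau:=\frac1{K\ell(N/\eta)} .
\end{align*}
In these coordinates the reference sensor with information $\gamma Y$ is $\G(\gamma I)$. The covariance claims follow if we compare the errors in estimating $u^TX$ to within $\eta|u|^2$, for every $u\in\R^d$.

Put $\Lambda=K_0\log(20N/\eta)$. We first choose $K_0$ so large that $\Lambda\geq6$ and
\begin{align}\label{eq:small}
C\Lambda^2N^2e^{-\Lambda/4}\leq\eta
\end{align}
for the constants $C$ below. We then choose $K$ so large that $\tau\Lambda\log^6\Lambda$ is below every constant required.

\emph{Part (b).} Here $\sum_ib_ib_i^T\preceq I$. Give the estimator two further independent observations $\G'(\epsilon I)$ and $\G(\epsilon I)$, which can only lower its error. Apply the second inequality of Lemma~\ref{lem:swap} with $\gamma=\epsilon$ and side information $(U,\G'(\epsilon I))$. The total Gaussian information at the end is at most $(1+3\epsilon)I$, so
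\begin{align*}
\cM(y)\geq\cM\big(\G((1+3\epsilon)I)\big)-CNe^{-\Lambda/4}\|F\|_4^2 .
\end{align*}
This proves the claim for $F$. For $u^TX$, apply Lemma~\ref{lem:swap} instead to $F=u^TX-\epsilon^{-1/2}u^T\G'(\epsilon I)$. This variable has the same error as $u^TX$ whenever $\G'(\epsilon I)$ is observed, and $\|F\|_4^2\leq2|u|^2/\epsilon$. Now \eqref{eq:small} completes part (b).

\emph{Part (a).} Replacing $Y$ by $Y_\cS$ preserves \eqref{eq:lev} and strengthens the conclusion. We may therefore assume that $\sum_ib_ib_i^T=I$, so that $d\leq N$. Let $\varsigma^2$ be the largest variance in $\cF$.

\emph{Step 1: three groups.} Let $k=\lceil\Lambda\rceil$, and let $r$ be a power of two with $(2k+1)/\epsilon\leq r<2(2k+1)/\epsilon$. Take the partition of Lemma~\ref{lem:split}. Let $\cP$ be the union of $2k+1$ parts, let $\cA$ be the union of $2k+1$ other parts, and let $\cB$ be the rest. Then
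\begin{align*}
Y_\cA\succeq\tfrac\epsilon4I,\qquad Y_\cB\succeq(1-4\epsilon)I .
\end{align*}
Until the last step, $F$ may also depend on the noises indexed by $\cP$.

\emph{Step 2: $\cP$ localizes the state.} We use the median device of \cite{ny}. Each part of $\cP$ gives a least squares estimate of $u^TX$. The errors are independent and centered, with variance at most $2r\varsigma^2|u|^2$. Let $e_u$ be the error of the median of these estimates, and let $h_0^2=8r\varsigma^2|u|^2$. If $|e_u|>h$, then at least $k+1$ of the errors exceed $h$ in absolute value. Chebyshev's inequality and a union bound give $\PP[|e_u|>h]\leq(h_0/h)^{2k+2}$. Integrating, $\E e_u^{2k}\leq(k+1)h_0^{2k}$, and so
\begin{align}\label{eq:pilot}
\|e_u\|_{2k}^2\leq16r\varsigma^2|u|^2\leq C\Lambda|u|^2 .
\end{align}
Let $V(u)$ be the conditional variance of $u^TX$ given any data that include $y_\cP$. It is at most the conditional mean of $e_u^2$. Hence
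\begin{align}\label{eq:V}
\|V(u)\|_k\leq C\Lambda|u|^2,\qquad\PP[V(b_i)>1]\leq e^{-\Lambda},
\end{align}
where the second bound uses Markov's inequality and $C\Lambda\tau\leq1/e$.

\emph{Step 3: $\cA$ is traded for Gaussian information.} Let $\mathcal{D}$ contain each index of $\cA$ independently with probability $q\in[\frac12,1]$, independently of everything else. We hide the measurements in $\mathcal{D}$ and define
\begin{align*}
\Phi(q,\gamma)=\E_{\mathcal D}\,\cM\big(y_\cP,y_\cB,y_{\cA\setminus\mathcal D},\G(\gamma I)\big).
\end{align*}
Let $\alpha\in\R^d$ be the conditional covariance of $X$ and $F$ given these data and $U$, and let $V$ refer to the same conditioning. By \eqref{eq:pilot}, Theorem~\ref{thm:fkk} applies. So $\Phi$ is a finite sum of polynomials in $q$ times absolutely continuous functions of $\gamma$, and
\begin{align*}
\partial_\gamma\Phi=-\E|\alpha|^2 .
\end{align*}
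For $i\in\mathcal D$, let $\Gamma_i(\mathcal D)$ be the decrease in error when $y_i$ is revealed. Differentiating the law of $\mathcal D$ gives $\partial_q\Phi=q^{-1}\E\sum_{i\in\mathcal D}\Gamma_i(\mathcal D)$. Given the data, $y_i$ has covariance $b_i^T\alpha$ with $F$ and variance at most $V(b_i)+\varsigma^2$. The optimal update gains at least as much as the best linear one, so
\begin{align*}
\partial_q\Phi\geq\E\sum_{i\in\mathcal D}\frac{(b_i^T\alpha)^2}{V(b_i)+\varsigma^2}.
\end{align*}

Let $\Omega$ be the event that $Y_{\mathcal D}\succeq\frac\epsilon{16}I$ and that $V(b_i)\leq1$ for all $i$. Put $\kappa=\epsilon/(16(1+\varsigma^2))$. Then $\partial_q\Phi\geq\kappa\E[|\alpha|^21_\Omega]$. By Theorem~\ref{thm:chernoff} and \eqref{eq:V},
\begin{align*}
\PP[\Omega^c]\leq de^{-\epsilon/(64\tau)}+Ne^{-\Lambda}\leq2Ne^{-\Lambda}.
\end{align*}
Furthermore, $|\alpha|^2$ is at most the conditional variance of $F$ times the sum of $V(u)$ over an orthonormal basis. H\"older's inequality and \eqref{eq:V} give
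\begin{align*}
\E[|\alpha|^21_{\Omega^c}]\leq\|F\|_4^2\cdot C\Lambda d\cdot\PP[\Omega^c]^{1/4}.
\end{align*}
Consequently, for almost every $q\in[\frac12,1]$,
\begin{align*}
\frac d{dq}\Phi\big(q,\kappa(q-\tfrac12)\big)\geq-C\Lambda N^2e^{-\Lambda/4}\|F\|_4^2 .
\end{align*}
We integrate from $\frac12$ to $1$ and use $\cM(y)\leq\Phi(\frac12,0)$ to obtain
\begin{align*}
\cM(y)\leq\cM\big(y_\cP,y_\cB,\G(\tfrac\kappa2I)\big)+C\Lambda N^2e^{-\Lambda/4}\|F\|_4^2 .
\end{align*}

\emph{Step 4: $\cB$ is exchanged.} Apply the first inequality of Lemma~\ref{lem:swap} with $\gamma=\kappa/2$ and side information $(U,y_\cP)$. Since $(1-\epsilon)Y_\cB\succeq(1-5\epsilon)I$,
\begin{align}\label{eq:final}
\cM(y)\leq{}&\cM\big(y_\cP,\G((1-5\epsilon)I)\big)\nonumber\\
&+C\Lambda N^2e^{-\Lambda/4}\|F\|_4^2 .
\end{align}
Removing $y_\cP$ on the right and using \eqref{eq:small} proves the claim for $F$.

For $u^TX$, take $F=e_u$ in \eqref{eq:final}. Both sides condition on $y_\cP$, so the errors for $e_u$ and for $u^TX$ agree, and $\|e_u\|_4^2\leq C\Lambda|u|^2$ by \eqref{eq:pilot}. We pass to $u^TX$, remove $y_\cP$, and use \eqref{eq:small} again.
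\qed

\subsection{Proof of Theorem~\ref{thm:rand}}
The sampled matrices $\bar Y^{-1/2}\mathcal{Z}_j\bar Y^{-1/2}$ have rank at most one and norm at most $\rho/n_s$, and their sum has mean $I$. Taking traces shows that $\rho\geq m$, so $n_s\geq m$. By Theorem~\ref{thm:chernoff} and \eqref{eq:ns},
\begin{align*}
(1-\epsilon/3)\bar Y\preceq Y_\cS\preceq(1+\epsilon/3)\bar Y
\end{align*}
except with probability $2me^{-\epsilon^2n_s/(27\rho)}\leq\delta$. This event does not involve the state process.

On this event, apply Theorem~\ref{thm:det} with parameters $\epsilon/3$ and $\eta/2$. Take $Y=(1-\epsilon/3)\bar Y$ in part (a) and $Y=(1+\epsilon/3)\bar Y$ in part (b). In both cases the left side of \eqref{eq:lev} is at most $2\rho/n_s$, so \eqref{eq:ns} implies \eqref{eq:lev}. It remains to note that $(1-\epsilon/3)^2\geq1-\epsilon$, $(1+\epsilon/3)^2\leq1+\epsilon$ and $Y^{-1}\preceq2\bar Y^{-1}$.
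\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
For $Y\succ0$, the matrix $\Pi_T(\gamma Y)$ is continuous in $\gamma>0$. This follows from Theorem~\ref{thm:fkk}, with part of the Gaussian information used as $U$ and subtracted from the target. Together with monotonicity, this makes $\Pi_T$ continuous, so \eqref{eq:design} has a solution. Call its value $\nu$.

Every feasible $p$ satisfies $Z(p)\succeq\epsilon Z(p^\circ)$, and hence $\mathcal{Z}_j\preceq(m/\epsilon)Z(p)$ for all $j$. Put $\eta'=\epsilon\eta/2$ and $E=\frac\eta{2n}\lmax(Z(p^\circ)^{-1})$. Since $(1-\epsilon)n_s\geq\beta n$, Theorem~\ref{thm:rand} with tolerance $\eta'$ gives $\lmax(P_{\cS,T})\leq\nu+E$ with probability at least $1-\delta$.

Now let $\cS'$ be any selection of size $n$, with empirical distribution $\hat p$. The distribution $p=(1-\epsilon)\hat p+\epsilon p^\circ$ is feasible. The matrix $Y=nZ(p)/(1-\epsilon)$ satisfies $Y\succeq Y_{\cS'}$ and $Y\succeq\epsilon nZ(p^\circ)$. The left side of \eqref{eq:lev} is therefore at most $m/(\epsilon n)$. Since $(1+\epsilon)Y=\beta nZ(p)$, Theorem~\ref{thm:det}(b) with tolerance $\eta'$ gives $\lmax(P_{\cS',T})\geq\nu-E$. Combining the two bounds proves the theorem.
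\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
Suppose that a sign $\vartheta\in\{\pm1\}$ has mean $b$ and is observed through densities $\varrho_\pm$. Let $\varrho=\frac{1+b}2\varrho_++\frac{1-b}2\varrho_-$. By the Cauchy--Schwarz inequality, its minimum mean squared error satisfies
\begin{align}\label{eq:aff}
(1-b^2)\int\frac{\varrho_+\varrho_-}{\varrho}\geq(1-b^2)\Big(\int\sqrt{\varrho_+\varrho_-}\Big)^2 .
\end{align}
We call the last integral the affinity. It is multiplicative over independent observations.

\emph{Part (a).} Let $k=n_s/m$, so that $\bar Y=kI$ and $1\leq k\leq\log(T)/512$. Let the $m$ coordinates of the state be independent copies of the following scalar process. For $t<T$ it equals $L\vartheta_t$, where the $\vartheta_t$ are independent uniform signs and $L^2=8\log(T)/k$. At time $T$ it equals $\vartheta/\sqrt k$, where $\vartheta=\prod_{t<T}\vartheta_t$.

A Gaussian sensor with information $k/2$ misreads each sign with probability at most $e^{-kL^2/4}=T^{-2}$. Hence every diagonal entry of $\Pi_T(\bar Y/2)$ is at most $4/(kT)$.

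In any selection, some coordinate has at most $k$ sensors. The logistic density with $J(f)=1$ satisfies $|(\log f)'|\leq2$. So the log-likelihood ratio for each $\vartheta_t$ in this coordinate is at most $4kL\leq\frac12\log T$ in absolute value. It follows that $|\E[\vartheta_t\mid y_t]|\leq1-T^{-1/2}$, and therefore
\begin{align*}
|\E[\vartheta\mid y_{1:T-1}]|\leq(1-T^{-1/2})^{T-1}\leq\tfrac12 .
\end{align*}
Since $\int((\sqrt f)')^2=\frac14$, one measurement at time $T$ has affinity at least $1-1/(2k)$. At most $k$ of them have affinity at least $\frac12$. By \eqref{eq:aff}, the corresponding diagonal entry of $P_{\cS,T}$ is at least $3/(16k)$. This exceeds $4/(kT)+1/(8k)$.

\emph{Part (b).} Write $n=n_s=\bar Y$, and let $\vartheta$ be a uniform sign. Given $\vartheta$, let $B_1,\dots,B_{T-1}$ be independent $\mathrm{Binomial}(16,\frac12)$ variables conditioned on $(-1)^{B_t}=\vartheta$. Set $x_t=B_t/n$ for $t<T$, and $x_T=\vartheta/\sqrt n$.

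The state always lies in $[y_{1,t}-\pi,\,y_{2,t}+\pi]$. With probability at least $cn^{-6}$ we have $v_{1,t}>\pi-1/(3n)$ and $v_{2,t}<-\pi+1/(3n)$. The interval is then shorter than $1/n$, so it reveals $B_t$ and hence $\vartheta$. There are $n^7-1$ independent trials, so $nP_{\cS,T}\to0$.

For the Gaussian sensor with information $2n$, the two conditional densities at a time $t<T$ differ by $2^{-15}$ times a sixteenth-order finite difference of the standard normal density, with step $\sqrt{2/n}$. This difference has $L^1$ norm $O(n^{-8})$. The first $T-1$ observations therefore have affinity $1-O(1/n)$. The last observation has affinity $e^{-1}$. By \eqref{eq:aff}, $\liminf_nn\Pi_T(2n)\geq e^{-2}>\frac18$, which proves the claim.
\qed

\end{document}
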